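\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}

\title{Spacecraft Attitude Control with Arbitrary Pointing Constraints: When Does a Continuous Reference Governor Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a fully actuated spacecraft with bounded torque admits a continuous, finite-dimensional controller that keeps its attitude in a fixed open connected set and settles after every smooth command. The spacecraft starts at rest on the command, the command stays in a prescribed compact subset, and its rate is available to the controller. The settling time must be bounded in terms of the tolerance and the length of the command. We prove that such controllers exist for all compact subsets if and only if the admissible set is aspherical, and that a smooth explicit reference governor with three states is then sufficient. The condition fails for an unconstrained attitude: a command of at most $n/2+5$ full turns can leave any continuous controller with $n$ states $180^\circ$ from its target, arbitrarily late. It holds for every component of the set defined by one or more pointing constraints, whatever their directions, shapes and overlaps. The governor is built from a metric of nonpositive curvature. This metric is given in closed form for cones that share one inertial direction, and is only shown to exist in general.
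\end{abstract}

\section{Introduction}
A slewing spacecraft has to keep its sensors away from the Sun, the Earth and the Moon, and has only limited torque with which to do so. Simple feedback laws are attractive for this task, but the admissible attitudes form a nonconvex set on which they tend to stall. Existing methods deal with stagnation in one of three ways: they tolerate it, they switch, or they plan.

Potential field methods \cite{mcinnes,leemesbahi} tolerate it. Even when local minima are avoided, saddle points remain \cite{koditschek}, and trajectories can linger near them for an arbitrarily long time. Accordingly, recent results on spheres with conic or star-shaped obstacles \cite{sawant} are almost global. The same is true of the Explicit Reference Governors (ERGs) on $\SO$ in \cite{nakano23,nakano26}, which handle a torque bound and one cone.

Switching methods give up continuity, as in hybrid attitude control \cite{mayhew}. The starting point of this paper is the work of Nicotra, Liao-McPherson, Burlion and Kolmanovsky \cite{source}, who apply the ERG framework \cite{erg} to actuator saturation and several exclusion cones. They remove the saddle points by means of a discontinuous term, and they assume that the cones are separated and refer to a single inertial direction.

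Planning methods connect safe sets through a graph \cite{weiss,castroviejo}, or select a modified reference according to the initial condition \cite{leechang}. A discrete choice of this kind serves one maneuver, but does not give a single continuous law for a command that keeps moving.

There are well-known reasons for these compromises. Global stabilization by continuous feedback needs a contractible state space \cite{bhat}, and so does continuous motion planning \cite{farber}. Belabbas and Ko \cite{belabbas} extended this to dynamic feedback on fiber bundles. However, these results do not decide what a reference governor can do, since a governor is initialized consistently with the plant and need not converge from every internal state.

In this paper we ask for which constraints some continuous controller, with any finite number of states, is free of stagnation after every admissible command (Problem~\ref{prb:main}). Theorem~\ref{trm:main} gives the following answer for time-invariant constraints and commands in compact subsets. (i)~Such controllers exist exactly when the admissible set is aspherical. (ii)~In that case a smooth three-state ERG works, and its settling time is at most linear in the length of the command. (iii)~Every nonempty family of pointing constraints gives aspherical components. Thus a problem that is unsolvable on $\SO$ becomes solvable as soon as one exclusion cone is added, however narrow. Compared to \cite{source}, the separation assumption, the single inertial direction and the discontinuity are all removed. In exchange, the governor uses the command rate, which we show to be necessary, and its construction is not explicit in general. Theorem~\ref{trm:euclid} gives the same criterion for rate-limited governors in open connected subsets of any Euclidean space.

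Several of our tools have precedents. The closest one for the negative result is \cite{belabbas}, where Serre's theorem on loop spaces \cite{serre} is used to exclude a finite-dimensional controller fiber. Here there is no bundle, and the loop space enters through the commands that a saturated plant cannot keep up with. On the positive side, the asphericity of unsplittable link complements goes back to \cite{papa}, and links of great circles are studied in \cite{walsh}. We obtain the metric by combining the reflection trick of Davis \cite{davis} with a theorem of Leeb \cite{leeb}; see \cite{bridson} for a related result on manifolds with boundary. Nonpositive curvature was applied to robot coordination in \cite{ghrist}.

\section{Preliminaries}
The Euclidean norm is $|\cdot|$, and $\hat ab=a\times b$ for $a,b\in\real^3$. The tangent vector $R\hat w$ at $R\in\SO$ is identified with $w\in\real^3$. The distance $d(R,R')\in[0,\pi]$ is the rotation angle of $R^TR'$, and $B(R,\varepsilon)$ is the corresponding open ball. For $\varepsilon\le\pi$, the map $a\mapsto R\exp\hat a$ identifies this ball with a Euclidean one. The unit quaternions form the sphere $S^3$, with double cover $\Pi:S^3\to\SO$.

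A connected manifold $Y$ is \emph{aspherical} if $\pi_i(Y)=0$ for all $i\ge2$, that is, if its universal cover is contractible. A 3-manifold is \emph{irreducible} if every smoothly embedded 2-sphere in it bounds a ball. The space of loops at a base point is $\Omega Y$. Concatenation of paths is denoted by $*$ and reversal by a bar. We use the following known results.
\begin{enumerate}[(F1)]
\item A smooth 2-sphere in $S^3$ bounds a ball on each side. A 3-manifold with an irreducible cover is irreducible. Gluing irreducible 3-manifolds along $\pi_1$-injective compact planar subsurfaces of their boundaries preserves irreducibility. An orientable irreducible 3-manifold has $\pi_2=0$. If it is connected and has a boundary torus that is not $\pi_1$-injective, it is a solid torus \cite{hatcher}.
\item A compact connected orientable irreducible 3-manifold whose boundary is a nonempty union of $\pi_1$-injective tori has a smooth metric of nonpositive sectional curvature that is flat near the boundary and makes the boundary totally geodesic \cite[Theorems 3.2 and 3.3]{leeb}.
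\item On a complete connected manifold of nonpositive sectional curvature, the exponential map at each point is a surjective local diffeomorphism \cite[Ch.~7]{docarmo}.
\item For $j\ge2$, the ring $H_*(\Omega S^j;\mathbb Z)$, with the product induced by concatenation, is a polynomial ring $\mathbb Z[g]$ with $\deg g=j-1$ \cite{bott}.
\end{enumerate}

\section{Modeling and Problem Statement}
The spacecraft has attitude $R\in\SO$, body angular velocity $\omega$, inertia matrix $J>0$ and dynamics
\begin{equation}\label{eq:plant}
\dot R=R\hat\omega,\qquad J\dot\omega=-\hat\omega J\omega+\tau.
\end{equation}

\textbf{Actuator Saturation}: Given a vector $\tau_{\max}$ with positive entries, the torque must satisfy
\begin{equation}\label{eq:sat}
-\tau_{\max}\le\tau\le\tau_{\max}.
\end{equation}

\textbf{Attitude Constraints}: The attitude must remain in a nonempty open connected set $\F\subseteq\SO$. We denote by $\Q$ a connected component of $\Pi^{-1}(\F)$. It is a covering space of $\F$.

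\textbf{Pointing Constraints}: In the case of main interest, $\F$ is a connected component of
\begin{equation}\label{eq:pointing}
\{R\in\SO~|~Re\ne h~\text{ for all }(e,h)\in\mathcal P\},
\end{equation}
where $\mathcal P\subset S^2\times S^2$ is a nonempty closed set of forbidden pairs of body and inertial directions. This covers fields of view and bright objects of any shape. In particular, it covers the exclusion cones
\begin{equation}\label{eq:cones}
h_i^TRe_i<\cos\psi_i,\qquad i=1,\dots,l,
\end{equation}
for any $l\ge1$, any unit vectors $h_i,e_i$ and any $\psi_i\in(0,\pi)$. An inclusion cone has the same form, with $(e_i,\psi_i)$ replaced by $(-e_i,\pi-\psi_i)$.

\subsection{Problem Statement}
Let $\K\subset\F$ be compact. A \emph{command} is a smooth curve $r:[0,\infty)\to\K$. Its rate $w$ is defined by $\dot r=r\hat w$, and its length is $\int_0^\infty|w|\,dt$. A \emph{continuous controller with $n$ states} has the form
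\begin{equation}\label{eq:ctrl}
\dot\xi=f_1(\xi,R,\omega,r,w),\qquad \tau=f_2(\xi,R,\omega,r,w),
\end{equation}
where $\xi$ belongs to an $n$-dimensional manifold $X$ and $f_1,f_2$ are locally Lipschitz.

\begin{prb}\label{prb:main}
Find a controller \eqref{eq:ctrl} and, for each $r_0\in\K$, a state $\xi_0$ such that the following hold. For every command with $r(0)=r_0$, the solution from $(R,\omega,\xi)=(r_0,0,\xi_0)$ exists for all $t\ge0$, and:
\begin{enumerate}[1.]
\item Constraint \eqref{eq:sat} and $R(t)\in\F$ hold at all times;
\item For all $L,\varepsilon>0$ there is a $T<\infty$ such that, whenever the command has length at most $L$ and is constant for $t\ge t_1$, one has $d(R(t),r(t))<\varepsilon$ for $t\ge t_1+T$.
\end{enumerate}
\end{prb}

Item 2 expresses the absence of stagnation. The spacecraft may fall behind a command that is too fast, but the time needed to catch up cannot be unbounded over commands of bounded length.

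Sections \ref{sec:control} and \ref{sec:nav} construct a solution with the two-layer architecture of \cite{source}. Section~\ref{sec:obs} shows that there is no solution when this construction does not apply.

\section{Control Layer}\label{sec:control}
The control layer steers $R$ toward an auxiliary reference $v\in\SO$, whose rate $u$ is defined by $\dot v=v\hat u$. Let $\theta=d(v,R)$ and $\hat e_R=\frac12(v^TR-R^Tv)$, so that $|e_R|=\sin\theta$. We use a standard control law and Lyapunov function, cf.\ \cite{leeleok}:
\begin{align}
\tau&=-k_Pe_R-k_D\omega,\label{eq:pd}\\
V&=k_P(1-\cos\theta)+\tfrac12\omega^TJ\omega+c\,e_R^TJ\omega.\label{eq:V}
\end{align}
Both are smooth, since $1-\cos\theta=\frac12\mathrm{tr}(I-v^TR)$.

\begin{prp}\label{prp:control}
Given $k_P,k_D,\delta>0$, there are $c,\Gamma,\alpha,\beta>0$ such that $V$ lies between two positive multiples of $\theta^2+|\omega|^2$, and such that $V\le\Gamma$ implies $\theta<\delta$, constraint \eqref{eq:sat}, and
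\begin{equation}\label{eq:iss}
\dot V\le-2\alpha V+2\beta\sqrt V\,|u|.
\end{equation}
\end{prp}
\begin{proof}
The bounds on $V$ hold for small $c$ because $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ and $|e_R|\le\theta$. The derivative of $v^TR$ is $v^TR\hat\omega-\hat uv^TR$. Taking its trace gives $\frac d{dt}(1-\cos\theta)=e_R^T(\omega-u)$, and taking its Frobenius norm gives $|\dot e_R|\le|\omega|+|u|$. Since $|e_R|\le1$,
\begin{align*}
\dot V\le{}&-(k_D-2c\|J\|)|\omega|^2+ck_D|e_R||\omega|-ck_P|e_R|^2\\
&+(k_P|e_R|+c\|J\||\omega|)\,|u|.
\end{align*}
For small $c$, the first line is negative definite in $(|e_R|,|\omega|)$. If $\theta\le\pi/2$, then $|e_R|\ge2\theta/\pi$, and \eqref{eq:iss} follows. It remains to take $\Gamma$ so small that $V\le\Gamma$ implies $\theta<\min\{\delta,\pi/2\}$ and \eqref{eq:sat}.
\end{proof}

\section{Navigation Layer}\label{sec:nav}
As usual for an ERG, a dynamic safety margin sets the speed of $v$ and a navigation field sets its direction.

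\subsection{Dynamic Safety Margin}
Given $\kappa>0$, define
\begin{equation}\label{eq:dsm}
\Delta=\kappa(\Gamma-V),
\end{equation}
and let $\mu=2\alpha+2\kappa\beta\sqrt\Gamma$ and $\nu=2\alpha\kappa\Gamma/\mu$.

\begin{prp}\label{prp:dsm}
If $\Delta(0)\ge0$ and $|u|\le|\Delta|$ along a solution of \eqref{eq:plant}, \eqref{eq:pd}, then $\Delta(t)\ge\nu(1-e^{-\mu t})$.
\end{prp}
\begin{proof}
Whenever $\Delta\ge0$, inequality \eqref{eq:iss} gives
\[
\dot\Delta\ge2\alpha(\kappa\Gamma-\Delta)-2\kappa\beta\sqrt\Gamma\,\Delta=\mu(\nu-\Delta).
\]
In particular $\dot\Delta>0$ when $\Delta=0$. Hence $\Delta$ remains nonnegative, and the inequality can be integrated.
\end{proof}

\subsection{Navigation Field}
In a convex set, the auxiliary reference can simply move along the segment that joins it to the command. We reproduce this behavior by replacing segments with the geodesics of an auxiliary space.

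\begin{dfn}
An \emph{unfolding} of $(\F,\K)$ consists of a complete connected Riemannian 3-manifold $N$ without boundary, a smooth map $p:N\to\F$, and a number $\delta>0$, such that:
\begin{enumerate}[1.]
\item $N$ has nonpositive sectional curvature;
\item A neighborhood of $\K$ in $\F$ is identified, as a smooth manifold, with an open subset of $N$, and $p$ is the identity on $\K$;
\item $p$ does not increase the length of curves, and $B(p(y),\delta)\subset\F$ for all $y\in N$.
\end{enumerate}
\end{dfn}

\noindent\textbf{Governor Dynamics}: Suppose that an unfolding is given. For $r$ near $\K$ and $\xi\in\real^3$, let $E(r,\xi)\in N$ be the point reached at time one by the geodesic of $N$ that leaves $r$ with velocity $\xi$. Let $\|\xi\|_r$ be the norm of this velocity in $N$. The partial derivatives of $E$ are denoted by $E_r$ and $E_\xi$, and the latter is invertible by (F3). Given $\eta>0$, the governor is
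\begin{equation}\label{eq:gov}
\begin{aligned}
v&=p(E(r,\xi)),\\
\dot\xi&=\Delta\,\rho(r,\xi)-E_\xi^{-1}E_r\,w,\\
\rho(r,\xi)&=-\xi\big/\sqrt{\eta^2+\|\xi\|_r^2}.
\end{aligned}
\end{equation}
The state $\xi$ records the motion that is still to be performed. The term in $w$ updates this record without moving $v$, and the navigation field $\rho$ reduces it. All the maps are smooth, and $\rho$ vanishes only at $\xi=0$.

\begin{prp}\label{prp:loop}
Given an unfolding, choose the constants of Proposition~\ref{prp:control} for its value of $\delta$. Then there are $C,\lambda>0$ such that the closed loop \eqref{eq:plant}, \eqref{eq:pd}, \eqref{eq:dsm}, \eqref{eq:gov} has the following properties.
\begin{enumerate}[1.]
\item For every command and every initial state with $\Delta(0)\ge0$, the solution exists for all $t\ge0$ and satisfies \eqref{eq:sat} and $R(t)\in\F$.
\item If in addition the command has length $L$ and is constant for $t\ge t_1$, then for $t\ge t_1$
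\begin{equation}\label{eq:decay}
d(R,r)+|\omega|+|\xi|\le Ce^{C(L+|\xi(0)|)-\lambda(t-t_1)}.
\end{equation}
For a constant command, the equilibrium $(r,0,0)$ is asymptotically stable.
\item For all $R(0),r(0)\in\K$ and $\frac12\omega(0)^TJ\omega(0)\le\Gamma$, some $\xi(0)$ gives $\Delta(0)\ge0$. If $R(0)=r(0)$, one can take $\xi(0)=0$.
\end{enumerate}
\end{prp}
\begin{proof}
Let $y=E(r,\xi)$ and $\ell=\|\xi\|_r$. By \eqref{eq:gov}, $\dot y=\Delta E_\xi\rho$. The vector $E_\xi\xi$ is the final velocity of the geodesic $s\mapsto E(r,s\xi)$, so it has norm $\ell$. Since $p$ does not increase lengths,
\begin{equation}\label{eq:u}
|u|\le|\Delta|\,\ell\big/\sqrt{\eta^2+\ell^2}\le|\Delta|.
\end{equation}
The first variation formula for the energy of this geodesic gives
\begin{equation}\label{eq:var}
\frac12\frac{d\ell^2}{dt}=-\frac{\Delta\,\ell^2}{\sqrt{\eta^2+\ell^2}}-\langle\xi,w\rangle_r.
\end{equation}

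\emph{Point 1.} Proposition~\ref{prp:dsm} gives $V\le\Gamma$. Hence \eqref{eq:sat} holds and $R\in B(v,\delta)\subset\F$. On $\K$ the norms $\|\cdot\|_r$ and $|\cdot|$ are uniformly equivalent, so \eqref{eq:var} gives $\ell(t)\le\ell(0)+C_0\int_0^t|w|$ for some constant $C_0$. The state is therefore bounded on bounded time intervals, and the solution is global.

\emph{Point 2.} Let $\ell_1=\ell(0)+C_0L$. For $t\ge t_1$, $\ell$ is nonincreasing. While it is positive, \eqref{eq:var} gives $\frac d{dt}(\ell+\eta\ln\ell)\le-\Delta$. Proposition~\ref{prp:dsm} gives $\int_{t_1}^t\Delta\ge\nu(t-t_1)-\nu/\mu$, so
\[
\ell(t)\le\ell_1\exp\bigl((\ell_1+\nu/\mu-\nu(t-t_1))/\eta\bigr).
\]
By \eqref{eq:iss} and \eqref{eq:u},
\[
\dot V\le-\alpha V+\beta^2|u|^2/\alpha,\qquad|u|\le\kappa\Gamma\ell/\eta.
\]
Since $V(t_1)\le\Gamma$ and $d(R,r)\le\theta+\ell$, estimate \eqref{eq:decay} follows for any $\lambda<\min\{\alpha/2,\nu/\eta\}$. For a constant command, the same inequalities give $\ell\le\ell(0)$ and $V\le V(0)+(\beta\kappa\Gamma\ell(0)/(\alpha\eta))^2$. This proves stability.

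\emph{Point 3.} By (F3), there is a $\xi(0)$ with $E(r(0),\xi(0))=R(0)$. Then $v(0)=R(0)$, so $V(0)=\frac12\omega(0)^TJ\omega(0)$.
\end{proof}

\noindent\textbf{Existence of an Unfolding}: The relevant property of the constraints is
\begin{equation}\label{eq:cond}
\Q\ne S^3\quad\text{and}\quad\Q\text{ is irreducible}.
\end{equation}
By (F1), this says that some quaternions lie outside $\Q$, and that no sphere in $\Q$ has such quaternions on both sides.

\begin{prp}\label{prp:unfold}
If \eqref{eq:cond} holds, then $(\F,\K)$ has an unfolding for every compact $\K\subset\F$.
\end{prp}
\begin{proof}
See Appendix~\ref{app:unfold}.
\end{proof}

Pointing constraints always have this property, because the sets they forbid are made of circles that cannot be pulled apart.

\begin{prp}\label{prp:link}
If $\F$ is a component of \eqref{eq:pointing} with $\mathcal P\neq\emptyset$, then \eqref{eq:cond} holds.
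\end{prp}
\begin{proof}
For a pair $(e,h)$, the set $\{q~|~\Pi(q)e=h\}$ is a coset of the subgroup $\{\cos t+e\sin t\}$ of $S^3$, hence a great circle. The forbidden quaternions thus form a nonempty union $\mathcal O$ of great circles, and $\Q$ is a component of $S^3\setminus\mathcal O$.

Let $\Sigma\subset\Q$ be a smooth sphere, and let $B_+,B_-$ be the balls that it bounds in $S^3$. Suppose that both meet $\mathcal O$. The forbidden circles are connected and miss $\Sigma$, so there are great circles $C_\pm\subset\mathrm{int}\,B_\pm$. Then $C_+$ is contractible in $B_+\subset S^3\setminus C_-$. On the other hand, the two circles are disjoint, so their planes are complementary in $\real^4$. Projecting along the plane of $C_-$ onto that of $C_+$ and normalizing gives a retraction of $S^3\setminus C_-$ onto $C_+$. This is a contradiction. Hence one of the balls misses $\mathcal O$. It is connected and contains $\Sigma$, so it lies in $\Q$.
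\end{proof}

\noindent\textbf{Single Inertial Direction}: Proposition~\ref{prp:unfold} does not provide a formula. One is available in the setting of \cite{source}, where $h_i=h$ for all $i$, and it allows the cones to overlap. Let $\F$ be a component of the set \eqref{eq:cones}, and put
\[
x=R^Th,\qquad b_i=\cos(\psi_i+\delta)-x^Te_i.
\]
Choose $\delta>0$ so small that all $\psi_i+\delta<\pi$ and that $\K$ lies in a single component $N$ of $\{R~|~b_1,\dots,b_l>0\}$. This is possible because $\K$ lies in a compact connected subset of $\F$.

\begin{prp}\label{prp:explicit}
The manifold $N$, the inclusion $p:N\to\F$ and the metric
\begin{equation}\label{eq:metric}
\|w\|_R^2=6\,|x\times w|^2\sum_{i=1}^l\frac1{b_i^2}+6\left(\frac{(x-e_1)^Tw}{1-x^Te_1}\right)^2
\end{equation}
form an unfolding of $(\F,\K)$ with margin $\delta$.
\end{prp}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

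With this metric, \eqref{eq:gov} is evaluated by integrating the geodesic equation and its linearization over a unit interval. No optimization problem is involved.

\section{Topological Obstruction}\label{sec:obs}
We now consider an arbitrary controller \eqref{eq:ctrl}. Its closed-loop state $z=(R,\omega,\xi)$ lies in the manifold $Z=\SO\times\real^3\times X$ of dimension $n+6$. The argument has two parts. By continuity, the spacecraft must reproduce every family of closed commands up to homotopy. By saturation, it can only do so after a fast command has ended, so the whole family has to be stored in $Z$.

Let $A$ be a finite complex. Let $\gamma_a:[0,1]\to\K$, $a\in A$, be smooth loops at $r_0$ that depend continuously on $a$ in the $C^1$ topology. Fix a smooth function $\sigma:\real\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0\le\sigma'\le1.1$. Given $t_1>0$, consider the commands
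\begin{equation}\label{eq:family}
r_{a,s}(t)=\gamma_a\bigl(s\,\sigma(t/t_1)\bigr),\qquad a\in A,~s\in[0,1],
\end{equation}
which follow $\gamma_a$ and stop at $\gamma_a(s)$. Let $z_{a,s}$ be the responses from the common initial state $z_0=(r_0,0,\xi_0)$, and let $R_{a,s}$ be their attitudes.

\begin{prp}\label{prp:factor}
Let $T\ge0$, let $\varepsilon\in(0,\pi]$, let $m\ge1$ be an integer, and put $t^i=it_1/m$. Suppose that for all $a$ and $s$:
\begin{enumerate}[(i)]
\item The response exists on $[0,t_1+T]$, its attitude stays in $\F$, and $R_{a,s}(t_1+T)\in B(\gamma_a(s),\varepsilon)\subset\F$;
\item $R_{a,1}([t^i,t^{i+1}])\subset B(R_{a,1}(t^i),\varepsilon)\subset\F$ for $0\le i<m$.
\end{enumerate}
Then the map $\gamma:A\to\Omega\F$ factors, up to homotopy, through an open subset $U$ of $\SO^{m-1}\times Z$. In particular, it induces the zero map on homology in all degrees above $n+3m+3$.
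\end{prp}
\begin{proof}
Let $\Lambda(a,s)$ be the loop that follows $R_{a,s}$ on $[0,t_1+T]$, then the shortest geodesic of $\SO$ to $\gamma_a(s)$, and then $\gamma_a$ on $[s,1]$. By (i) and continuous dependence of solutions, $\Lambda$ is a continuous map into $\Omega\F$. For $s=0$ the command is constant. Hence $\Lambda(a,0)=\Lambda_0*\gamma_a$, where the loop $\Lambda_0$ does not depend on $a$. It follows that $\gamma$ is homotopic to $\bar\Lambda_0*\Lambda(\cdot,1)$.

Next, deform each arc $R_{a,1}|_{[t^i,t^{i+1}]}$ into the shortest geodesic between its endpoints, by linear interpolation in the exponential coordinates centered at $R_{a,1}(t^i)$. By (ii), this deformation stays in $\F$ and is continuous in $a$. The resulting loop depends on $a$ only through
\[
\phi(a)=\bigl(R_{a,1}(t^1),\dots,R_{a,1}(t^{m-1}),\,z_{a,1}(t_1)\bigr).
\]

Given $(R_1,\dots,R_{m-1},z)$, put $R_0=r_0$ and let $R_m$ be the attitude component of $z$. Let $U$ consist of the points that satisfy two conditions. First, consecutive $R_i$ are at distance less than $\pi$, and the shortest geodesics between them lie in $\F$. Second, the solution from $z$ with $r\equiv r_0$ exists on $[0,T]$, and its attitude stays in $\F$ and ends in $B(r_0,\varepsilon)$. Both conditions are open, and $\phi(A)\subset U$. Following $\bar\Lambda_0$, the geodesics, the solution, and the shortest geodesic back to $r_0$ defines a continuous map $\Psi:U\to\Omega\F$. We have shown that $\gamma$ is homotopic to $\Psi\circ\phi$. Finally, $U$ is a manifold of dimension $n+3m+3$, so its homology vanishes in higher degrees.
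\end{proof}

Saturation provides hypothesis (ii). Indeed, \eqref{eq:plant}--\eqref{eq:sat} and $\omega(0)=0$ give $|J\omega(t)|\le|\tau_{\max}|t$, and hence
\begin{equation}\label{eq:slow}
d(R(t),r_0)\le\tfrac12\|J^{-1}\|\,|\tau_{\max}|\,t^2.
\end{equation}
Thus, if $B(r_0,\varepsilon)\subset\F$, then (ii) holds with $m=1$ for all small $t_1$.

\begin{prp}\label{prp:no}
If \eqref{eq:cond} fails, then $\F$ is not aspherical, and there is a compact $\K\subset\F$ for which Problem~\ref{prb:main} has no solution.
\end{prp}
\begin{proof}
If $\Q=S^3$, let $\Sigma=S^3$ and $j=3$. Otherwise, let $\Sigma\subset\Q$ be a smooth 2-sphere that bounds no ball in $\Q$, and let $j=2$. In this case (F1) gives points $q_\pm\notin\Q$ on opposite sides of $\Sigma$, and the inclusion $\Sigma\to S^3\setminus\{q_+,q_-\}$ is a homotopy equivalence that factors through $\Q$.

In both cases the inclusion $\Sigma\to\Q$ has a left homotopy inverse. Therefore $\pi_j(\F)=\pi_j(\Q)\ne0$, and $\Omega\Sigma\to\Omega\Q$ is injective on homology. The same is true of $\Omega\Q\to\Omega\F$, since the covering identifies $\Omega\Q$ with a union of components of $\Omega\F$. Set $\K=\Pi(\Sigma)$.

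Identify $\Sigma$ with $S^j$. For $a$ on the equator $S^{j-1}$, let $\chi_a$ be the meridian through $a$ from the north pole to the south pole. For even $k$, let $A=(S^{j-1})^k$ and
\begin{equation}\label{eq:turns}
\gamma_a=\Pi\circ(\chi_{a_1}*\bar\chi_{a_2}*\cdots*\chi_{a_{k-1}}*\bar\chi_{a_k}).
\end{equation}
Each meridian is traversed in time $1/k$ with the profile $\sigma$, so these loops are smooth.

Fix a meridian $\chi_o$. Inserting $\bar\chi_o*\chi_o$ at each visit to the south pole does not change the homotopy class of the family. It turns the loop in $\Sigma$ into a product of $k$ loops of the forms $\chi_{a_i}*\bar\chi_o$ and $\chi_o*\bar\chi_{a_i}$. As $a_i$ ranges over $S^{j-1}$, each of these sweeps out $S^j$ with degree $\pm1$, and so represents $\pm g$. By (F4), the fundamental class of $A$ is sent to $\pm g^k\ne0$. Hence $\gamma:A\to\Omega\F$ is nonzero on homology in degree $(j-1)k$.

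Suppose that a controller with $n$ states solves Problem~\ref{prb:main}. Choose $\varepsilon\le\pi$ so that the $\varepsilon$-balls centered in $\K$ lie in $\F$. The commands \eqref{eq:family} have bounded length, so (i) holds for some $T$. By \eqref{eq:slow}, (ii) holds with $m=1$ and small $t_1$. Proposition~\ref{prp:factor} gives $(j-1)k\le n+6$, which is false for large $k$.
\end{proof}

\begin{cor}\label{cor:turns}
Let $\F=\K=\SO$. Consider a controller \eqref{eq:ctrl} with $n$ states whose responses from $z_0$ exist for all time and satisfy \eqref{eq:sat}. Let $k>(n+6)/2$ be even. Then, for every $T\ge0$, there is a command of length at most $2\pi k$, constant after some time $t_1$, for which
\[
d\bigl(R(t_1+T),r(t_1)\bigr)=\pi.
\]
If the responses also satisfy $|\omega|\le\bar\omega$ and $k>8(n+6)$, the command can be chosen with $|w|\le4\bar\omega$.
\end{cor}
\begin{proof}
In \eqref{eq:turns}, take $\Sigma=S^3$ with its poles over $r_0$. Each meridian projects to a full turn about a fixed axis. Let $\varepsilon=\pi$. With $m=1$ and small $t_1$, (ii) holds and $n+3m+3<2k$. Hence (i) must fail, which is the first claim.

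For the second, take $t_1=5\pi k/(8\bar\omega)$ and $m=\lfloor5k/8\rfloor+1$. Then $\bar\omega t_1/m<\pi$, so (ii) holds. Also $n+3m+3\le n+15k/8+6<2k$, so (i) fails again. The commands satisfy $|w|\le1.1^2\cdot2\pi k/t_1<4\bar\omega$.
\end{proof}

The next corollary explains why \eqref{eq:gov} uses the command rate.

\begin{cor}\label{cor:rate}
If Problem~\ref{prb:main} can be solved for every compact $\K\subset\F$ with $f_1,f_2$ independent of $w$, then $\F$ is contractible.
\end{cor}
\begin{proof}
Represent a class in $\pi_{i+1}(\F)=\pi_i(\Omega\F)$, $i\ge0$, by a smooth family $\gamma$ over $A=S^i$, and let $\K$ be the union of its loops. Apply Proposition~\ref{prp:factor} with $m=1$, as above. The time $T$ and the set $U$ do not depend on $t_1$, and $z_0\in U$. The closed-loop vector field is bounded near $z_0$, uniformly in $r\in\K$. For small $t_1$, the set $\phi(A)$ therefore lies in a coordinate ball about $z_0$ inside $U$, and $\gamma$ is null-homotopic. All homotopy groups of the manifold $\F$ vanish, so it is contractible.
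\end{proof}

For cones with a single inertial direction $h$, the set $\F$ is never contractible, since it contains a full turn about $h$.

\begin{rmk}
Proposition~\ref{prp:no} remains true if item 2 of Problem~\ref{prb:main} is replaced by the requirement that, once the command has stopped, the response converges to an asymptotically stable equilibrium with $R=r$. Indeed, a small sublevel set of a smooth strict Lyapunov function for that equilibrium remains invariant under small changes of the constant $r$, and nearby responses enter it. Compactness of $A\times[0,1]$ then gives a common $T$ in (i).
\end{rmk}

\section{Main Result}
The construction and the obstruction together cover every admissible set.

\begin{trm}\label{trm:main}
Consider system \eqref{eq:plant} with the saturation \eqref{eq:sat}, and let $\F\subseteq\SO$ be nonempty, open and connected. The following are equivalent:
\begin{enumerate}[(a)]
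\item For every compact $\K\subset\F$, some continuous finite-dimensional controller solves Problem~\ref{prb:main};
\item $\F$ is aspherical;
\item Condition \eqref{eq:cond} holds;
\item For every compact $\K\subset\F$, Problem~\ref{prb:main} is solved by a smooth three-state governor \eqref{eq:pd}, \eqref{eq:dsm}, \eqref{eq:gov} with the properties of Proposition~\ref{prp:loop}. Its settling time satisfies $T\le C'(1+L+\ln(1/\varepsilon))$ for $\varepsilon\le1$, with $C'$ independent of $L$ and $\varepsilon$.
\end{enumerate}
These statements are false for $\F=\SO$. They are true for every connected component of the set \eqref{eq:pointing} with $\mathcal P\ne\emptyset$, and in particular for any $l\ge1$ cones \eqref{eq:cones}.
\end{trm}
\begin{proof}
Propositions \ref{prp:unfold} and \ref{prp:loop}, with $\xi_0=0$, show that (c) implies (d). Clearly (d) implies (a). By Proposition~\ref{prp:no}, each of (a) and (b) implies (c).

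If (c) holds, then $\pi_2(\Q)=0$ by (F1). The universal cover of $\Q$ is a noncompact connected 3-manifold, so its homology vanishes in degrees three and higher. By the Hurewicz theorem all its homotopy groups vanish, which gives (b).

Finally, $\Q=S^3$ when $\F=\SO$, and the last claim is Proposition~\ref{prp:link}.
\end{proof}

\begin{rmk}
By Proposition~\ref{prp:loop}, the governor also solves the set-point problem of \cite{source} from every initial attitude in $\K$, with no exceptional set. This is consistent with \cite{bhat,belabbas}. Convergence is asserted on $\{\Delta\ge0\}$ rather than on all of $Z$, and the one-time choice of $\xi(0)$ need not depend continuously on $R(0)$. The governor can unwind, since it remembers how the command went around the obstacles. The homotopy $\Lambda$ in the proof of Proposition~\ref{prp:factor} shows that every solution of Problem~\ref{prb:main} has this memory.
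\end{rmk}

The criterion is not specific to rotations. Consider a rate-limited reference $\dot v=u$, $|u|\le1$, that must stay in a nonempty open connected set $\F\subseteq\real^D$. Pose Problem~\ref{prb:main} with $v$ in place of $(R,\omega)$, with $u$ in place of $\tau$, and with $w=\dot r$.

\begin{trm}\label{trm:euclid}
This problem is solvable for all compact $\K\subset\F$, with a number of states bounded independently of $\K$, if and only if $\F$ is aspherical. In that case one smooth controller with $2D+8$ states works for every $\K$.
\end{trm}
\begin{proof}
See Appendix~\ref{app:euclid}.
\end{proof}

\section{Examples}
\subsection{Several Bright Objects}
Consider two star trackers and a telescope that must avoid fixed directions of the Sun, the Earth and the Moon, while an antenna stays in an inclusion cone. Theorem~\ref{trm:main} applies to each component of the admissible set, with no condition on the ten cones. If only the three Sun constraints are present, the metric is given by \eqref{eq:metric}.

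\subsection{Excluded Attitudes}
Suppose that a small closed ball of attitudes is also removed from the interior of such a component. A slightly larger concentric sphere in $\Q$ then has forbidden quaternions on both sides. Condition \eqref{eq:cond} fails, so Problem~\ref{prb:main} is unsolvable whenever $\K$ contains the image of that sphere.

\subsection{Translational Obstacles}
Every connected open subset of the plane is aspherical. By Theorem~\ref{trm:euclid}, planar obstacles therefore always admit a smooth rate-limited governor. The complement of a single closed ball in $\real^3$ has $\pi_2\ne0$, so no continuous finite-dimensional governor works for all its compact subsets.

\section{Conclusions}
For a torque-limited spacecraft with fixed attitude constraints, continuous finite-dimensional control without stagnation, in the sense of Problem~\ref{prb:main}, is possible for all compact command sets exactly when the admissible set is aspherical. Three states are then enough. Any nonempty family of pointing constraints produces such sets, whereas the unconstrained attitude space is not one. The constants depend on the constraints and on the command set, and we make no claim of time optimality. For several inertial directions, the metric comes from an existence theorem, and computing it efficiently remains open.

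\appendices

\section{Proof of Proposition \ref{prp:unfold}}\label{app:unfold}
The manifold $N$ will consist of eight copies of a compact part of $\F$, obtained by doubling three times.

\emph{Step 1: an irreducible compact part.} The manifold $\F$ is orientable, differs from $\SO$, and is irreducible by (F1). Choose a compact connected smooth 3-submanifold $M_0\subset\F$ with $\K$ in its interior. The set $\F\setminus M_0$ has finitely many components, since each is adjacent to a different part of the finite set of components of $\partial M_0$. Let $M$ be the union of $M_0$ with those components whose closure in $\F$ is compact. Then $M$ is a compact connected submanifold. Its boundary is nonempty because $M\ne\SO$.

A sphere in $M$ bounds a ball in $\F$. A component of $\F\setminus M$ that met this ball would be contained in it, and would have compact closure. There is no such component, so the ball lies in $M$. Thus $M$ is irreducible.

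\emph{Step 2: first doubling.} Take a simplicial triangulation of $\partial M$. Decompose $\partial M$ into a small disc around each vertex, a thin band along each edge, and one remaining hexagon in each triangle. Let $M_1$ consist of two copies of $M$ glued by the identity along the discs. It is irreducible by (F1). Its boundary is made of annuli, which are the doubled bands, and disjoint pairs of pants, which are the doubled hexagons.

We claim that each pair of pants is $\pi_1$-injective in $M_1$. Let $\Theta$ be the graph with two vertices and one edge for each disc. Map $M_1$ to $\Theta$ by projecting a product neighborhood of each disc onto its edge, and sending the rest of each copy of $M$ to a vertex. A pair of pants deformation retracts onto three arcs that join the centers of its two hexagons. Each arc crosses one disc once. The three discs are distinct, because a triangle has three distinct vertices. Hence the pair of pants maps by a homotopy equivalence onto a connected subgraph of $\Theta$. The inclusion of a subgraph is $\pi_1$-injective, which proves the claim.

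\emph{Step 3: second doubling.} Let $M_2$ consist of two copies of $M_1$ glued along all the pairs of pants. It is compact, connected and orientable, and it is irreducible by (F1). Its boundary consists of the doubled annuli, which are tori. Folding one copy onto the other retracts $M_2$ onto $M_1$, so $\pi_1(M_2)$ contains a free group of rank two. Thus $M_2$ is not a solid torus, and its boundary tori are $\pi_1$-injective by (F1).

\emph{Step 4: third doubling.} Give $M_2$ the metric of (F2). Since it is flat near the totally geodesic boundary, it is a product on a collar. The double $N$ of $M_2$ along its whole boundary is therefore a smooth closed Riemannian manifold of nonpositive curvature.

\emph{Step 5: the projection.} The three foldings $N\to M_2\to M_1\to M$ give a continuous map $N\to\F$ that is the identity on the original copy of $M$. It is smooth near $\K$. By the Whitney approximation theorem, there is a smooth map $p:N\to\F$ that agrees with it on $\K$. Since $N$ is compact, its metric can be multiplied by a constant so that $p$ does not increase lengths. Since $p(N)$ is compact and $\F$ is open, a margin $\delta>0$ exists. \hfill$\square$

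\section{Proof of Proposition \ref{prp:explicit}}\label{app:explicit}
Let $\vartheta(w)=(x-e_1)^Tw/(1-x^Te_1)$. Along a curve with rate $w$ we have $\dot x=x\times w$. The splitting of an attitude into a direction and a twist angle, used below, is that of \cite{tsiotras}.

\emph{Lengths and margin.} Write $w=(x^Tw)x+w_\perp$, so that $|w_\perp|=|x\times w|$. Then
\[
x^Tw=\vartheta(w)+e_1^Tw_\perp/(1-x^Te_1).
\]
Since $0<b_1<1-x^Te_1\le2$,
\[
|w|^2\le2\vartheta(w)^2+2|w_\perp|^2/b_1^2+4|w_\perp|^2/b_1^2\le\|w\|_R^2.
\]
Thus \eqref{eq:metric} is a Riemannian metric and the inclusion does not increase lengths. A rotation by less than $\delta$ moves each sensor by less than $\delta$, so $B(y,\delta)\subset\F$ for all $y\in N$.

\emph{Completeness.} Along a curve, $|\dot b_i|/b_i\le|\dot x|/b_i\le\|w\|_R$. Hence all the $b_i$ are bounded away from zero on a bounded subset of $N$. Such a subset has compact closure in $N$, so $N$ is complete.

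\emph{Local product structure.} Choose the inertial and body frames so that $h=e_1=[0~0~1]^T$, and let $\varphi_1,\varphi_2,\varphi_3$ be 3-2-3 Euler angles. Then $x^Te_1=\cos\varphi_2$ and
\[
x^Tw=\dot\varphi_1+\dot\varphi_3\cos\varphi_2,\qquad e_1^Tw=\dot\varphi_1\cos\varphi_2+\dot\varphi_3.
\]
Therefore $\vartheta=d(\varphi_1-\varphi_3)$ on the dense set where $0<\varphi_2<\pi$. By continuity, $\vartheta$ is closed on all of $N$. A local primitive of $\vartheta$ and the direction $x\in S^2$ are local coordinates, because \eqref{eq:metric} is positive definite. In these coordinates the metric is, up to the factor $6$, the product of a line with the surface metric $e^{2f}|dx|^2$, where $e^{2f}=\sum_ib_i^{-2}$.

\emph{Curvature.} Let $\nabla^2$ be the Laplacian of the unit sphere. The surface has curvature $e^{-2f}(1-\nabla^2f)$, so it suffices to show that $\nabla^2f\ge1$. Put $\phi_i=-\ln b_i$. The identities $\nabla^2(x^Te_i)=-2x^Te_i$ and $|\nabla(x^Te_i)|^2=1-(x^Te_i)^2$ give
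\[
\nabla^2\phi_i=-\frac{2x^Te_i}{b_i}+\frac{1-(x^Te_i)^2}{b_i^2}=1+\frac{\sin^2(\psi_i+\delta)}{b_i^2}.
\]
Now $f=\frac12\ln\sum_ie^{2\phi_i}$ is a convex function of $(\phi_1,\dots,\phi_l)$ whose partial derivatives are positive and sum to one. By the chain rule, $\nabla^2f\ge\min_i\nabla^2\phi_i\ge1$. \hfill$\square$

\section{Proof of Theorem \ref{trm:euclid}}\label{app:euclid}
Let $\tilde\F$ be the universal cover of $\F$.

\emph{Necessity.} Suppose that $n$ states suffice for every $\K$. Any homology class of $\Omega\F$, with coefficients in any field, is carried by a family of loops over a finite complex. Make these loops constant near their ends and mollify them in the loop variable. This gives a homotopic family of the kind used in \eqref{eq:family}. Let $\K$ be the union of its loops.

The proof of Proposition~\ref{prp:factor} applies with straight segments as geodesics and with $Z=\real^D\times X$. Hypothesis (i) follows from Problem~\ref{prb:main} for small $\varepsilon$, and (ii) holds with $m=1$ and $t_1<\varepsilon$. Hence $\Omega\F$, and so its component $\Omega\tilde\F$, has no homology above degree $n+D$ over any field.

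Serre's theorem \cite[Ch.~IV, Proposition 11]{serre}, which is also quoted in \cite{belabbas}, gives the following. If the reduced homology of a simply connected space over a field is nonzero but vanishes in all large degrees, then its loop space has nonzero homology in infinitely many degrees. The manifold $\tilde\F$ thus has trivial reduced homology over every field, and hence over $\mathbb Z$. By the Hurewicz theorem, $\F$ is aspherical.

\emph{Sufficiency.} A product of two contractible open manifolds of positive dimension is diffeomorphic to Euclidean space if its dimension is at least five \cite{stallings}. Identify $\tilde\F\times\real^4$ with $\real^{D+4}$, and let $P:\real^{D+4}\to\F$ be the projection. Let $G(\zeta)w$ be the unique vector at $\zeta$ that is tangent to the factor $\tilde\F$ and projects to $w$. Consider the controller
\[
\dot\zeta=G(\zeta)w,\qquad
\dot\xi=\frac{\zeta-\xi}{\sqrt{1+|P'(\xi)(\zeta-\xi)|^2}},
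\]
with $u=P'(\xi)\dot\xi$ and $\zeta(0)=\xi(0)\in P^{-1}(r_0)$. Then $\zeta$ is the lift of the command, $v=P(\xi)\in\F$, and $|u|<1$.

Give $\F$ a complete Riemannian metric and lift it to $\tilde\F$. Paths in $\K$ of Euclidean length at most $L$ have bounded length in this metric. Their lifts from $\zeta(0)$ therefore remain in a compact set, and hence in some closed ball of $\real^{D+4}$. The state $\xi$ moves toward $\zeta$, so it remains in the same ball. This gives global existence and a uniform bound on the denominator. Once the command stops, $\xi-\zeta$ decays at a uniform exponential rate. So does $v-r$, because $P$ is Lipschitz on the ball. \hfill$\square$

\end{document}
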